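# Model Selection for Autoregressions with Many Unit or Explosive Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large the penalty of an information criterion must be for a true, fully specified autoregression of order $k$ to be preferred to the unrestricted autoregression of the same order. Errors are iid Gaussian and initial values are zero. For every coefficient vector and every sample size $n>k$, the likelihood ratio statistic lies, up to $o_p(k\log k)$, between two values of a deterministic index. The index counts the mildly explosive oscillations that the model can imitate without shocks. When a root $e^{c_n/n}$ is repeated $k$ times, with $k\to\infty$ and $k/n\to0$, the statistic equals $\pi^{-1}\sqrt{(4k^2-c_n^2)_+}\,\log k+o_p(k\log k)$. An explicit formula is also given for $\limsup k/n<1$. Over all coefficient vectors, the critical penalty per parameter is $(1+o(1))\log k$. Hence, when $k\to\infty$ and $k<n$, the penalty $A\log n$ protects every true model if $A>1$, and fails for some orders and models if $A<1$. The constant of BIC is the dividing value.

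## 1 Introduction

An information criterion weighs the fit gained from extra parameters against a penalty. The usual penalties, those of AIC (Akaike, 1973), BIC (Schwarz, 1978) and HQIC (Hannan and Quinn, 1979), were designed for regular models. There a superfluous parameter adds about one unit to the likelihood ratio statistic.

Unit roots and explosive roots are not regular. Tao and Yu (2017) compare the unit root model, which has no free coefficient, with the unrestricted first order autoregression. They show that the outcome is governed by the size of the penalty relative to the degree of explosiveness. In first order, the spurious gain in fit is bounded in probability, so any diverging penalty protects a true unit root model.

We study the same comparison when the order $k$ grows. The errors are Gaussian, the initial values are zero, and the roots are unrestricted. The spurious gain per parameter can now diverge, and it depends on where the roots lie. Our aim is to find this dependence.

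There are three findings. First, for any configuration of roots, the gain is bracketed to first order by a deterministic index, evaluated at two horizons close to the sample size. Second, the largest possible gain is $(1+o(1))k\log k$, which gives the constant in BIC a frequentist meaning. Third, for a repeated root the index can be evaluated in closed form. When $k/n\to0$, the critical penalty is $(2/\pi)\log k$ at the unit root. It follows a semicircle as the root becomes mildly explosive, and its leading term vanishes once the root reaches about $1+2k/n$.

Section 2 sets out the model and reviews earlier work. Section 3 treats arbitrary roots and Section 4 a repeated root. Section 5 concludes. Proofs are in the appendix. We write $x_+=\max(x,0)$.

## 2 Models, Criteria and Earlier Work

The data follow
$$
X_t=\theta_1X_{t-1}+\dots+\theta_kX_{t-k}+u_t,\qquad t=1,\dots,n, \tag{2.1}
$$
and we put $\phi(z)=1-\theta_1z-\dots-\theta_kz^k$. The following assumption is maintained throughout.

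**Assumption 1.** The $u_t$ are iid $N(0,\sigma^2)$, $X_t=0$ for $t\le0$, and $1\le k<n$.

Both $k$ and $\theta\in\mathbb R^k$ may depend on $n$. The restricted model fixes the coefficients at their true values and has residual variance $\hat\sigma_0^2=n^{-1}\sum u_t^2$. The unrestricted model estimates all $k$ coefficients by OLS over $t=1,\dots,n$ and has residual variance $\hat\sigma_k^2$, also with divisor $n$. The criterion is
$$
IC_j=\log\hat\sigma_j^2+\frac{jp_n}{n},\qquad j\in\{0,k\},
$$
where $p_n=2$, $\log n$ and $2\log\log n$ give AIC, BIC and HQIC. Its minimizer $\hat k_{IC}$ equals the correct value $0$ exactly when
$$
LR:=n\log(\hat\sigma_0^2/\hat\sigma_k^2)\le kp_n. \tag{2.2}
$$
The unit root case of Tao and Yu (2017) is $k=1$, $\theta_1=1$.

First order comparisons of this kind go back to Phillips (2008); see also Phillips and Lee (2015). Order selection with unit or explosive roots is studied by Tsay (1984), Pötscher (1989) and Nielsen (2006). Chan and Wei (1988) obtain the limit law of OLS under repeated unit roots. In these works the number of nonstationary roots is fixed. Mikusheva (2007) and Andrews, Li and Zheng (2026) give inference that is uniform in the root of a first order model.

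Finite sample bounds on the gain in fit come from self-normalized martingale inequalities (Abbasi-Yadkori, Pál and Szepesvári, 2011), which build on Lai and Wei (1982). Sarkar and Rakhlin (2019) apply them to stable, unit and explosive roots. These are upper bounds in terms of the log-determinant of the design matrix. They do not give the first order value of $LR$.

Nielsen (2008) and Phillips and Magdalinos (2013) show that, in a vector autoregression with a common explosive root, a combination of regressors collapses to a process driven by future errors. The overfitting found below has a related source. In a scalar model the collapse occurs at the zeros of the random polynomial $\sum u_tz^{t-1}$.

The proofs use several classical devices: reflection of zeros in the unit circle, counting random zeros through the Laplacian of the log variance (Edelman and Kostlan, 1995), mixtures of likelihood ratios (de la Peña, Lai and Shao, 2009), and equilibrium measures for weighted polynomials (Saff and Totik, 1997).

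## 3 Limit Properties under Arbitrary Roots

Let $\mathcal S$ be the space of complex sequences $(y_t)_{t\ge0}$ satisfying $y_t=\theta_1y_{t-1}+\dots+\theta_ky_{t-k}$ for $t\ge k$. These are the paths of the model without shocks. The error with which they imitate an explosive oscillation over $N$ periods is $e_N(c,\omega)$, where
$$
e_N(c,\omega)^2=\min_{y\in\mathcal S}\frac1N\sum_{t=0}^{N-1}\big|e^{(c/n+i\omega)t}-y_t\big|^2 .
$$
Define
$$
\mathcal N_N(c)=\frac n{2\pi}\,\mathrm{Leb}\{\omega\in[-\pi,\pi]:e_N(c,\omega)<\tfrac12\},\qquad
\Gamma_N=\int_1^k\mathcal N_N(c)\,\frac{dc}{c}.
$$
Thus $\mathcal N_N(c)$ measures, in units of Fourier frequencies, the band on which the growth rate $e^{c/n}$ can be imitated. The index $\Gamma_N$ is nonrandom.

**Theorem 3.1.** *For every $\eta\in(0,1/2)$ and $\varepsilon>0$ there is a constant $C=C(\eta,\varepsilon)$ such that, for all $1\le k<n$ and all $\theta\in\mathbb R^k$, with probability at least $1-\varepsilon$,*
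$$
\Gamma_{\lfloor(1+\eta)n\rfloor}-\varepsilon k\log k-Ck\ \le\ LR\ \le\ \Gamma_{\lceil(1-\eta)n\rceil}+\varepsilon k\log k+Ck .
$$

**Remark 3.2.** The mechanism is as follows. Suppose $\sum u_tz^{t-1}$ vanishes at $z=e^{-c/n-i\omega}$. A causal filter that reflects this zero across the unit circle lowers $n\log\hat\sigma^2$ by $2c$. Its impulse response is proportional to $e^{(c/n+i\omega)t}$, so OLS can use it when $\mathcal S$ imitates that sequence. The zeros have density about $n/(4\pi c^2)$ in $(c,\omega)$, and summing their contributions gives $\Gamma$. The upper bound shows that OLS has no other source of gain of order $k\log k$.

**Remark 3.3.** We do not claim that the two indices in Theorem 3.1 agree to first order for every $\theta$. They do in Section 4, as $\eta\to0$.

**Theorem 3.4.** *Let $k\to\infty$ with $k<n$, and let $\varepsilon>0$.*

1. *$\sup_{\theta\in\mathbb R^k}P\{LR>(1+\varepsilon)k\log k\}\to0$. Hence, if $\liminf p_n/\log k>1$, then $\inf_\theta P\{\hat k_{IC}=0\}\to1$.*
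2. *There are models with $k$ distinct roots on the unit circle for which $P\{LR>(1-\varepsilon)k\log k\}\to1$. Hence, if $\limsup p_n/\log k<1$, then $\inf_\theta P\{\hat k_{IC}=0\}\to0$.*

**Remark 3.5.** For $k\to\infty$, the penalty $A\log n$ with $A>1$ protects every model of every order $k<n$. With $A<1$ it fails for $k=\lfloor n^{A'}\rfloor$, $A<A'<1$. BIC protects every model when $k\le n^{1-\varepsilon}$. HQIC does so when $k\le(\log n)^{2-\varepsilon}$, but not when $k\ge(\log n)^{2+\varepsilon}$.

**Remark 3.6.** No estimator has a smaller residual variance than OLS. The upper bounds therefore also hold when the unrestricted model is fitted by indirect inference, as in Tao and Yu (2017). We prove the lower bounds only for OLS.

## 4 Limit Properties under a Repeated Root

Now let $\phi(z)=(1-\rho_nz)^k$ with $\rho_n=e^{c_n/n}>0$. This family contains the order $k$ versions of the unit root, local-to-unity, mildly explosive and explosive models.

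**Theorem 4.1.** *Let $k\to\infty$ with $\limsup k/n<1$, and let $\rho_n>0$ be any sequence. Put $\gamma=k/n$, $h=|\rho_n-1|/(\rho_n+1)$ and*
$$
s_n=\frac{2}{\pi\gamma}\arctan\sqrt{\frac{(\gamma^2-h^2)_+}{1-\gamma^2}} .
$$
*Then $LR=(s_n+o_p(1))\,k\log k$. Consequently:*

1. *if $\liminf(p_n/\log k-s_n)>0$, then $P\{\hat k_{IC}=0\}\to1$;*
2. *if $\limsup(p_n/\log k-s_n)<0$, then $P\{\hat k_{IC}=0\}\to0$.*

**Remark 4.2.** When $k/n\to0$,
$$
s_n=\frac1\pi\sqrt{\big(4-c_n^2/k^2\big)_+}+o(1).
$$
The constant is $2/\pi$ for unit and local-to-unity roots. It decreases through the mildly explosive range and is zero for $c_n\ge2k$, in particular for a fixed explosive root. Where it is zero, the theorem says only that $LR=o_p(k\log k)$.

**Remark 4.3.** Under the conditions of the theorem, the three criteria behave differently.

- AIC chooses the wrong model with probability tending to one if $k/n\to0$ and $\limsup|c_n|/k<2$.
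- For $\rho_n=1$ and $k=\lfloor(\log n)^A\rfloor$, HQIC is consistent if $0<A<\pi$. It chooses the wrong model with probability tending to one if $A>\pi$.
- BIC is consistent for every sequence $\rho_n$, because $s_n\le2\arcsin(\gamma)/(\pi\gamma)$ stays away from one.

**Remark 4.4.** If $\rho_n=1$ and $k/n\to\gamma\in(0,1)$, then
$$
\hat\sigma_k^2=\sigma^2\,n^{-(2/\pi)\arcsin\gamma+o_p(1)} .
$$
With $k\sim n/2$ the residual variance tends to zero like $n^{-1/3+o_p(1)}$, although half the degrees of freedom remain.

## 5 Conclusion

In a Gaussian autoregression started at zero, overfitting at the scale $k\log k$ is governed by the explosive oscillations that the true model can imitate. This gives the critical penalty in closed form for a repeated root and identifies $\log k$ as the critical penalty over all models. Our results do not cover non-Gaussian errors, nonzero initial values or the term of order $k$. Nor do they give the critical penalty when the restricted model has free coefficients.

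## Appendix

Take $\sigma=1$. Identify a sequence with its generating function, so that $u(z)=\sum_{t=1}^nu_tz^{t-1}$. Write $[f]_n$ for truncation to degree less than $n$, and $\|f\|$ for the Euclidean norm of the coefficients. Then $X=[u/\phi]_n$ and $\mathcal S=\{q/\phi:\deg q<k\}$. The regressors span $\{[zyu]_n:y\in\mathcal S\text{ real}\}$. With $\hat u$ the OLS residual vector,
$$
LR=n\log(\|u\|^2/\|\hat u\|^2).
$$

Let $\mathbb D$ be the open unit disc and $\mathbb T$ the unit circle. Integrals over subsets of $\mathbb T$, and their measures $|\cdot|$, use normalized arc length. For $0<|z|\le1$ put $c(z)=n\log(1/|z|)$, and let $e_N(z)$ be the error in imitating $(z^{-t})$. We write $\mu_V=\Delta V/2\pi$, $\mathcal P$ for the Poisson integral, and $G$ for the Green function of $\mathbb D$. Positive constants $C,c_0$ may depend on $\eta$ and $\varepsilon$, but not on $k$, $n$ or $\theta$.

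We use Gaussian hypercontractivity (Janson, 1997, Theorem 5.10): a polynomial $Q$ of degree $d$ in a Gaussian vector satisfies $\|Q\|_{L^q}\le(q-1)^{d/2}\|Q\|_{L^2}$ for $q\ge2$. By Minkowski's inequality this extends to the Euclidean norm of a vector of such polynomials. The case $q=4$ and Hölder's inequality give $\|Q\|_{L^2}\le3^d\|Q\|_{L^1}$.

### A. Preliminary Lemmas

**Lemma A.1.** *For $n/2\le N\le2n$ and $c\ge0$, $\mathcal N_N(c)\le\frac43\frac nNk$. Moreover $\Gamma_N\le\frac nNk\log k+Ck$.*

*Proof.* Let $r=e^{-c/n}$ and $0\le\ell<N$. Let $\Pi$ be the orthogonal projection onto $\{(r^ty_t)_{\ell\le t<N}:y\in\mathcal S\}$. If $e_N(c,\omega)<1/2$, then
$$
\|\Pi(e^{i\omega t})_t\|^2\ge N-\ell-Nr^{2\ell}/4 .
$$
The mean of the left side over $\omega$ is $\operatorname{tr}\Pi\le k$. Taking $\ell=0$ gives the first claim. For $C\le c\le k$, taking $\ell=\lceil N/\sqrt c\rceil$ gives $\mathcal N_N(c)\le\frac nNk(1+Cc^{-1/2})$. Integration gives the second claim. ∎

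For $N>k$ put
$$
\mathcal B_N=\{\phi w:\deg w<N-k\},\qquad \beta_N(z)=\sup\{|b(z)|^2:b\in\mathcal B_N,\ \|b\|=1\}.
$$
If $y\in\mathcal S$ and $b\in\mathcal B_N$, then $yb$ is a polynomial of degree at most $N-2$, so $\sum_{t<N}y_tb_{N-1-t}=0$. By counting dimensions, the reversed elements of $\mathcal B_N$ form the annihilator of $\mathcal S$ in $\mathbb C^N$. Hence
$$
Ne_N(z)^2=|z|^{-2(N-1)}\beta_N(z). \tag{A.1}
$$

**Lemma A.2.** *For $N>k$ there is a real polynomial $\Theta_N=\Theta=\phi w\in\mathcal B_N$, with $w$ free of zeros in $\mathbb D$, such that:*

1. *$|\Theta|^2=\beta_N/N\le1$ on $\mathbb T$, and $\int_{\mathbb T}(1-|\Theta|^2)=k/N$;*
2. *$\int_{\mathbb T}\operatorname{Re}(z\Theta'\bar\Theta)\le k$;*
3. *for $0<|z|\le1$ and $\ell\ge1$,*
$$
e_N(z)\le|z|^{-N}|\Theta(z)|,\qquad (N+\ell)\,e_{N+\ell}(z)^2\ge|z|^{-2N}|\Theta(z)|^2\sum_{t=0}^{\ell-1}|z|^{-2t}.
$$

*Proof.* Orthonormalize the $z^j\phi$, $0\le j<N-k$, in decreasing order of $j$. This gives a real basis $b_j=z^j\phi w_j$ with $\beta_N=\sum|b_j|^2$. By the Fejér–Riesz theorem, $N^{-1}\sum|w_j|^2=|w|^2$ on $\mathbb T$ for a real $w$ of degree less than $N-k$ with no zeros in $\mathbb D$. Part 1 follows.

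Let $F=N^{-1/2}(\phi w_j)_j$. The maximum principle for $(w_j/w)_j$ gives $\beta_N/N\le|F|^2\le|\Theta|^2$ in $\mathbb D$, with equality on $\mathbb T$. Comparing radial derivatives at $\mathbb T$,
$$
\int_{\mathbb T}\operatorname{Re}(z\Theta'\bar\Theta)\le\sum_tt|F_t|^2=\frac1N\Big(\sum_{t<N}t\,\Pi_{tt}-\sum_{j<N-k}j\Big),
$$
where $\Pi$ is the projection onto $\mathcal B_N$. Since $0\le\Pi_{tt}\le1$ and $\sum\Pi_{tt}=N-k$, the bracket is at most $k(N-k)$. This proves part 2.

The first inequality in part 3 follows from (A.1) and $\beta_N/N\le|\Theta|^2$. For the second, if $\deg p\le\ell$ then $\Theta p\in\mathcal B_{N+\ell}$ and $\|\Theta p\|\le\|p\|$. Thus $\beta_{N+\ell}(z)\ge|\Theta(z)|^2\sum_{t\le\ell}|z|^{2t}$, and (A.1) applies again. ∎

We next build a cutoff function from $\Theta=\Theta_N$. Take integers with $n/2\le N\le j-\ell<j\le2n$ and $\ell\ge\eta n/8$. Take $\tau\in(0,1/2]$ such that $|\Theta|$ is not identically $\tau$ on $\mathbb T$. The function
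$$
H_l=\log\max(|\Theta|,\tau|z|^l)
$$
is subharmonic and locally Lipschitz. Let $\nu_l$ be the restriction of $\mu_{H_l}$ to $\mathbb D$. It is carried by $\{|\Theta|=\tau|z|^l\}$. Put
$$
\psi=\frac n\ell(H_{j-\ell}-H_j),\qquad \varsigma=\frac n\ell(\nu_{j-\ell}-\nu_j),\qquad \mathcal E=\{z\in\mathbb T:|\Theta|<\tau\}.
$$
Then $0\le\psi\le c(z)$ in $\mathbb D$. Also $\psi=0$ where $|\Theta|\ge\tau|z|^{j-\ell}$, and $\psi=c(z)$ where $|\Theta|\le\tau|z|^j$.

Let $s(z)^2=E|u(z)|^2=\sum_{t<n}|z|^{2t}$. The second derivative of $\log s^2$ with respect to $c$ is
$$
\varrho(c)=\frac1{n^2\sinh^2(c/n)}-\frac1{\sinh^2c}.
$$
This is the variance of a variable with values in $[0,2]$. Together with $x^{-2}-\frac13\le\sinh^{-2}x\le x^{-2}$, that gives
$$
0\le\varrho(c)\le\min(1,c^{-2}),\qquad \varrho(c)\ge c^{-2}-\tfrac13n^{-2}-\sinh^{-2}c. \tag{A.2}
$$

**Lemma A.3.**

1. *$n|\mathcal E|\le Ck$, and $\nu_l(\mathbb D)\le Ck$ for $N\le l\le2n$, uniformly in $\tau$. If $\tau\ge1/4$, then $\int|R|^2d\nu_l\le Cn\|R\|^2$ for every polynomial $R$ of degree less than $n$.*
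2. *If $V$ is the logarithm of a nonzero finite sum of squared moduli of rational functions, then*
$$
\int_{\mathbb D}\psi\,d\mu_V=n\int_{\mathcal E}V+\int V\,d\varsigma .
$$
3. *Let $Y=n\int_{\mathcal E}\big|\log(|u|^2/s^2)\big|+\int\big|\log(|u|^2/s^2)\big|\,d|\varsigma|$. Then $EY\le Ck$. Summing over the zeros $a\in\mathbb D$ of $u$,*
$$
\Big|2\sum_a\psi(a)-I(\psi)\Big|\le Y,\qquad I(\psi):=\frac n{2\pi}\int_0^\infty\!\!\int_{-\pi}^{\pi}\psi(e^{-c/n+i\omega})\varrho(c)\,d\omega\,dc .
$$

*Proof.* (1) The bound on $|\mathcal E|$ follows from Lemma A.2(1). The mass $\nu_l(\mathbb D)$ equals $\int_{\mathbb T}\partial_rH_l$. Bernstein's inequality gives $|\Theta'|\le N$ on $\mathbb T$. Hence, almost everywhere on $\{|\Theta|\ge1/2\}$,
$$
\partial_rH_l=\operatorname{Re}(z\Theta'\bar\Theta)/|\Theta|^2\le\operatorname{Re}(z\Theta'\bar\Theta)+4N(1-|\Theta|^2).
$$
On $\{|\Theta|<1/2\}$ the derivative is either $l$ or $\operatorname{Re}(z\Theta'/\Theta)$. The latter is at most $N/2+\sum_aP_a$, where the $P_a$ are the Poisson kernels of the at most $k$ zeros of $\Theta$ in $\mathbb D$. So, almost everywhere on $\mathbb T$,
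$$
\partial_rH_l\le\operatorname{Re}(z\Theta'\bar\Theta)+\sum_aP_a+Cn(1-|\Theta|^2).
$$
By Lemma A.2 the right side integrates to at most $Ck$.

Now let $\tau\ge1/4$ and $r_1=e^{1/n}$. Then $H_l\le C$ on $|z|\le r_1^2$ and $H_l\ge-C$ on $|z|=r_1$. So the Green potential of $\nu_l$ in the disc of radius $r_1^2$ is at most $C$ on $|\zeta|=r_1$. For $|z|\le1$ and $|\zeta|=r_1$, that Green function is
$$
\tfrac12\log\Big(1+\frac{(r_1^4-|z|^2)(r_1^4-r_1^2)}{r_1^4|z-\zeta|^2}\Big)\ge\frac{c_0}nP(z,\zeta),
$$
where $P(z,\zeta)=(r_1^2-|z|^2)/|z-\zeta|^2\le Cn$. Hence $\int P(z,\zeta)\,d\nu_l(z)\le Cn$. It remains to bound $|R|^2$ by its Poisson integral over $|\zeta|=r_1$ and to use $\|R(r_1\cdot)\|\le e\|R\|$.

(2) This is Green's formula. The function $\psi$ is Lipschitz, vanishes on $\mathbb T$, and has radial derivative $-n1_{\mathcal E}$ almost everywhere there. The singularities of $V$ are logarithmic, and they are $\nu_l$-integrable because $H_l$ is continuous.

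(3) The variable $u(z)/s(z)$ is a planar Gaussian vector of total variance one, so $E\big|\log(|u|^2/s^2)\big|\le C$. This bounds $EY$. Now apply part 2 to $\log|u|^2$ and to $\log s^2$, and subtract. ∎

**Lemma A.4.** *For every $\delta>0$ there is $C_\delta=C(\eta,\varepsilon,\delta)\ge1$ with the following property. Let $n\ge C_\delta$ and $\ell=\lceil\eta n/4\rceil$. Let $\mathcal Y$ be a nonrandom space of real polynomials of degree less than $n-\ell$, with $\dim\mathcal Y\le k+1$. Put $\kappa_0=C_\delta k^\delta$. With probability at least $1-\varepsilon$, all $y\in\mathcal Y$ satisfy*
$$
\|yu\|^2\le\kappa_0n\|y\|^2,\qquad n\|y\|^2\le\kappa_0\|[yu]_n\|^2 .
$$

*Proof.* Fix an integer $d\ge32/(\eta\delta)$ and put $\Lambda=C_1k^{2/d}$, with $C_1$ large. Write $\|y\|_r=\|y(r\cdot)\|$. Let $K_r(\zeta)$ be the sum of $|y(r\zeta)|^2$ over a $\|\cdot\|_r$-orthonormal basis of $\mathcal Y$. Then $|y(r\zeta)|^2\le K_r(\zeta)\|y\|_r^2$ and $\int_{\mathbb T}K_r\le2k$.

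First,
$$
\|yu\|^2\le n\|y\|^2\Big(\Lambda+\int_{\mathbb T}K_1\,(|u|^2/n-\Lambda)_+\Big).
$$
The integral has mean at most $C_dk\Lambda^{-d}$. So, with probability at least $1-\varepsilon/2$,
$$
\|yu\|^2\le2\Lambda n\|y\|^2\quad\text{for all }y\in\mathcal Y. \tag{A.3}
$$

Next choose $r$ with $r^{-\ell}=24\Lambda^2$, and cut $\mathbb T$ into $13n$ equal arcs. Call an arc $I$ bad if the average of $|u(r\zeta)|^2$ over $I$ is less than $nr^\ell/\Lambda$. We claim that this has probability at most $C_d\Lambda^{-d/2}$.

Consider the Hermitian form $v\mapsto n^{-1}\operatorname{avg}_I|v|^2$ on polynomials of degree at most $\ell/2$. It is unitarily equivalent to the matrix with entries $n^{-1}\operatorname{sinc}(\pi(t-t')/13n)$. As $n\to\infty$, its eigenvalues converge to those of the kernel $\operatorname{sinc}(\pi(x-x')/13)$ on $L^2[0,\eta/8]$. That kernel is strictly positive definite, since the Fourier transform of a nonzero compactly supported function cannot vanish on an interval.

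The matrix of the form on real polynomials is the real part of the Hermitian matrix, and so dominates half of it. Hence, for large $n$, there is a real subspace of dimension $d$ on which $\operatorname{avg}_I|v(r\zeta)|^2\ge c_dnr^\ell\|v\|^2$. Condition on the component of $u$ orthogonal to this subspace. If $I$ is bad, the other component lies in a set of diameter at most $2(c_d\Lambda)^{-1/2}$. The claim follows.

By Markov's inequality, with probability at least $1-\varepsilon/2$ the integral of $K_r$ over the bad arcs is at most $1/8$.

For a polynomial $v$ of degree less than $n$, viewed as a function of the angle, every point of $I$ satisfies
$$
|v|^2\le2\min_I|v|^2+2\cdot\frac{2\pi}{13n}\int_I|v'|^2d\omega .
$$
Integrating and using $\|v'\|\le n\|v\|$ gives the Marcinkiewicz–Zygmund bound $\sum_I|I|\min_I|v|^2\ge\|v\|^2/4$. Apply it to $v=y(r\cdot)$ and discard the bad arcs:
$$
\|yu\|_r^2\ge\frac{nr^\ell}{8\Lambda}\|y\|_r^2\ge\frac{nr^{2n-\ell}}{8\Lambda}\|y\|^2=3\Lambda nr^{2n}\|y\|^2 .
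$$
On the other hand, $\|yu\|_r^2\le\|[yu]_n\|^2+r^{2n}\|yu\|^2$. With (A.3) this gives $\|[yu]_n\|^2\ge r^{2n}n\|y\|^2$. Finally, $2\Lambda\le r^{-2n}\le(24\Lambda^2)^{8/\eta}\le C_\delta k^\delta$. ∎

### B. Proof of Theorem 3.1: Upper Bound

It suffices to prove each half of the theorem with failure probability a fixed multiple of $\varepsilon$.

Let $m=\lceil(1-\eta)n\rceil$. The first residual equals $u_1$, so
$$
LR\le n\log(\|u\|^2/u_1^2)=n\log n+O_p(n).
$$
This settles bounded $n$. It also settles $m\le k$, where $\Gamma_m=n\log k$ and $n\le2k$. Assume therefore that $m>k$ and that $n$ is large.

Use Lemma A.3 with $N=m$, $\ell=\lfloor(n-m)/2\rfloor$, $j=m+\ell$ and $\tau\in[1/4,1/2]$. Write $\Theta=\phi w$. Let $\mathcal A$ be the event that $Y\le Ck$, that $|\,\|u\|-\sqrt n\,|\le C$, and that the conclusion of Lemma A.4 holds for $\mathcal Y=\{qw:\deg q\le k\}$. Then $P(\mathcal A)\ge1-2\varepsilon$. The number $\delta$ will be chosen last, and the constants $C$ do not depend on it.

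**Step 1: on $\mathcal A$, $2\sum_a\psi(a)\le\Gamma_m+Ck$.**

The function $\psi$ vanishes outside $\Omega=\{|\Theta|<\tau|z|^m\}$, and $e_m<1/2$ on $\Omega$ by Lemma A.2(3). Let $A=Ck\ge\nu_m(\mathbb D)$. By Lemma A.1 and (A.2), the range $c\le4A$ contributes at most $\Gamma_m+Ck$ to $I(\psi)$.

On $\Omega$,
$$
\int G(z,a)\,d\nu_m(a)=\mathcal P[H_m](z)-H_m(z)\ge m\log(1/|z|)\ge c(z)/2 .
$$
So on $\Omega\cap\{c>4A\}$ we have $c(z)\le4\int(G(z,a)-1)_+\,d\nu_m(a)$. The measure $n\varrho(c)\,dc\,d\omega$ is dominated by hyperbolic area. The hyperbolic integral of $(G(\cdot,a)-1)_+$ is finite and independent of $a$. Hence this range contributes at most $Ck$, and Lemma A.3(3) completes the step.

**Step 2: a bound on the constant term of a filter.**

For $\lambda\in\mathbb R^{k+1}$ let $q=\sum_{i=0}^k\lambda_iz^i$ and $f=q/\phi$. Let $T_\lambda$ be the matrix of $v\mapsto[fv]_n$, and put $g=T_\lambda u$. For $\kappa\ge2$ define
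$$
W_\lambda=n\int_{\mathbb T}\log\frac{|1-f|^2+|f|^2/\kappa}{1+|f|^2/\kappa}.
$$
The ratio lies in $[1/(3\kappa),3\kappa]$. We show that on $\mathcal A$, whenever $\kappa_0^2\|g\|^2\le k\kappa$,
$$
n\log(1-\lambda_0)^2\le W_\lambda+\Gamma_m+Ck\log\kappa. \tag{B.1}
$$

Let $y=f\Theta=qw\in\mathcal Y$. Since $[yu]_n=[\Theta g]_n$, we have $yu-\Theta g=z^nR$ with $\deg R<n$. Lemma A.4 and $|\Theta|\le1$ give
$$
n\|y\|^2\le k\kappa,\qquad\|R\|^2\le4k\kappa,\qquad f-\frac gu=\frac{z^nR}{\Theta u}. \tag{B.2}
$$

Put $\Phi(x)=\log(|1-x|^2+|x|^2/\kappa)$, $V_1=\Phi(f)$ and $V_2=\Phi(g/u)$. The function $V_1$ is subharmonic away from the zeros of $\phi$, and $c-\psi\ge0$ vanishes at those zeros. Thus $\int(c-\psi)\,d\mu_{V_1}\ge0$. Since $V_2+\log|u|^2$ is subharmonic, $\int\psi\,d\mu_{V_2}+2\sum_a\psi(a)\ge0$. Add these two inequalities and use Jensen's formula and Lemma A.3(2):
$$
nV_1(0)\le n\int_{\mathbb T\setminus\mathcal E}V_1+n\int_{\mathcal E}V_2+\int(V_2-V_1)\,d\varsigma+2\sum_a\psi(a). \tag{B.3}
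$$
The left side is at least $n\log(1-\lambda_0)^2$. The last term was bounded in Step 1. We bound the other three, using $\log(1+x)\le\log\kappa+x/\kappa$ for the second and third.

On $\mathbb T\setminus\mathcal E$ we have $|f|\le4|y|$. So the first term is at most
$$
W_\lambda+n|\mathcal E|\log(3\kappa)+16n\|y\|^2/\kappa\le W_\lambda+Ck\log\kappa .
$$

On $\mathcal E$ we have $V_2\le C+\log(1+|g|^2/n)+\log(1+n/|u|^2)$. So the second term is at most $Ck\log\kappa+\|g\|^2/\kappa+Y\le Ck\log\kappa$.

For the third term, $e^{\Phi/2}$ is $\sqrt2$-Lipschitz and at least $(2\kappa)^{-1/2}$. Therefore $|\Phi(x)-\Phi(x')|\le\log(2+8\kappa|x-x'|^2)$. On the support of $\varsigma$ we have $|\Theta|\ge|z|^{n-\ell}/4$, and always $s^2\ge\ell|z|^{2\ell}$. By (B.2), on that support,
$$
|V_1-V_2|\le\log(C\kappa)+\log(1+|R|^2/n)+\log(1+s^2/|u|^2).
$$
By Lemma A.3(1), the integral of this against $|\varsigma|$ is at most $Ck\log\kappa+C\|R\|^2/\kappa+Y\le Ck\log\kappa$. This proves (B.1).

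**Step 3: $W_\lambda$ as a ratio of determinants.**

Write $T=T_\lambda$, $M_0=I+T'T/\kappa$ and $M_1=(I-T)'(I-T)+T'T/\kappa$. Then
$$
\big|\log(\det M_1/\det M_0)-W_\lambda\big|\le2k\log(3\kappa). \tag{B.4}
$$
To see this, note that $T=f(S)$, where $S$ is multiplication by $z$ modulo $z^n$. For $\zeta\in\mathbb T$, let $S_\zeta$ be multiplication by $z$ modulo $z^n-\zeta$. It is unitary, and its eigenvalues are the $n$th roots of $\zeta$.

For $i\le k$, the range of $S_\zeta^i-S^i$ lies in the first $k$ coordinates. Hence, for almost every $\zeta$,
$$
f(S_\zeta)-f(S)=\phi(S_\zeta)^{-1}\big[q(S_\zeta)\phi(S)-\phi(S_\zeta)q(S)\big]\phi(S)^{-1}
$$
has rank at most $k$. On its kernel, the Hermitian forms $M_0,M_1$ agree with their analogues built from $f(S_\zeta)$. The generalized eigenvalues of both pairs lie in $[1/(3\kappa),3\kappa]$. By interlacing, the two log-determinant ratios differ by at most $2k\log(3\kappa)$. Averaging over $\zeta$ gives (B.4).

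**Step 4: integration over $\lambda$.**

Let $J$ be the square root of the Gram determinant of $\lambda\mapsto T_\lambda u$. It is almost surely positive. By the Cauchy–Binet formula, it is the norm of a vector of polynomials of degree $k+1$ in $u$.

Take orthonormal coordinates $(\xi_0,\dots,\xi_k)$ for $u-T_\lambda u$, with $\xi_0$ along $\hat u$ and the others in the span of the regressors. Then $\xi_0=(1-\lambda_0)\|\hat u\|$, and $\lambda\mapsto\xi$ is affine with Jacobian $J$.

Fix $x\ge k$ and work on $\mathcal A\cap\{x\le LR<2x\}$. Consider the box $\sqrt n\le\xi_0\le\sqrt n+1$, $|\xi_i|\le1$ for $i\ge1$. Its volume is at least one. The function $t\mapsto t-n-n\log(t/n)$ is nonnegative, and it is at most $2$ at $t=\xi_0^2$. Hence, on the box,
$$
n\log(1-\lambda_0)^2+\|u\|^2-\|u-g\|^2\ge LR-k-2. \tag{B.5}
$$
The distance from $u$ to $\|u\|\hat u/\|\hat u\|$ is at most $\|u\|\sqrt{LR/n}$. So $\|g\|^2\le C_2x$ on the box, for some constant $C_2\ge2$.

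Set $\kappa=C_2\kappa_0^2x/k$ and
$$
Z_\lambda=u'(M_0-M_1)u+\log(\det M_1/\det M_0).
$$
By (B.1), (B.4) and (B.5), for every $\lambda$ in the box the event
$$
A_\lambda=\{\|T_\lambda u\|^2\le k\kappa,\ Z_\lambda\ge x'\},\qquad x'=x-\Gamma_m-Ck\log\kappa,
$$
occurs. Therefore
$$
P(\mathcal A\cap\{x\le LR<2x\})\le\int E[J1_{A_\lambda}]\,d\lambda .
$$

Let $L_\lambda=\exp(-\|T_\lambda u\|^2/2\kappa)$. Weighting the law of $u$ by $L_\lambda/EL_\lambda$ gives the law $\tilde P=N(0,M_0^{-1})$. Under $\tilde P$, $e^{Z_\lambda/2}$ is a likelihood ratio, so $\tilde P(A_\lambda)\le e^{-x'/2}$. The Cauchy–Schwarz inequality and hypercontractivity under $\tilde P$ give
$$
E[J1_{A_\lambda}]\le e^{k/2}\,EL_\lambda\;\tilde E[J1_{A_\lambda}]\le e^{k/2}\,3^{k+1}e^{-x'/4}\,E[JL_\lambda].
$$
Almost surely, $\int JL_\lambda\,d\lambda=(2\pi\kappa)^{(k+1)/2}$. Hence
$$
P(\mathcal A\cap\{x\le LR<2x\})\le\exp\{Ck\log\kappa-(x-\Gamma_m)/4\}.
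$$

Finally put $D=\varepsilon k\log k+C'k$ and take $x=2^i(\Gamma_m+D)$, $i\ge0$. Then $x-\Gamma_m\ge2^iD$. Since $\Gamma_m\le CD$,
$$
\log\kappa\le2\delta\log k+2\log C_\delta+C+\log(2^iD/k).
$$
Choose $\delta$ small and then $C'$ large. The $i$th probability is then at most $\exp(-2^iD/8)$, and these sum to less than $\varepsilon$. ∎

### C. Proof of Theorem 3.1: Lower Bound

Let $N=\lfloor(1+\eta)n\rfloor$. Since $\Gamma_N\le\frac43k\log k$ and $LR\ge0$, we may assume that $k$ is large. Use Lemma A.3 with $\Theta=\Theta_n$, $\ell=\lfloor(N-n)/4\rfloor$, $j=n+2\ell$ and $\tau\in[k^{-5},2k^{-5}]$. Let $\mathcal Z$ be the set of zeros of $u$, with multiplicity, in
$$
\Omega=\{z\in\mathbb D:|\Theta|<\tau|z|^{n+\ell}\},
$$
and put $\Sigma=2\sum_{a\in\mathcal Z}c(a)$.

**Step 1: counting zeros.**

If $e_N(z)<1/2$, Lemma A.2(3) gives $|\Theta(z)|\le C|z|^{n+3\ell}$. If also $c(z)\ge C\log k$, then $|\Theta(z)|\le\tau|z|^j$, so $\psi(z)=c(z)$. By Lemma A.1 and (A.2), $I(\psi)\ge\Gamma_N-Ck\log\log k$. Since $\psi\le c\,1_\Omega$, Lemma A.3(3) shows that with probability at least $1-\varepsilon$,
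$$
\Sigma\ge\Gamma_N-Ck\log\log k. \tag{C.1}
$$

**Step 2: reflecting the zeros.**

Put
$$
B(z)=\prod_{a\in\mathcal Z}\frac{a-z}{1-\bar az},\qquad \alpha=\frac{B(0)}B .
$$
Then $\alpha(0)=1$, and $\alpha u$ is a real polynomial of degree less than $n$. On $\mathbb T$ we have $|\alpha|=|B(0)|$, so
$$
\|\alpha u\|^2=e^{-\Sigma/n}\|u\|^2. \tag{C.2}
$$
We show that $u-\alpha u$ lies very close to the span of the regressors.

Let $\chi$ be $1-\log(|\Theta|/(\tau|z|^{n+\ell}))$, truncated to $[0,1]$. It equals one on $\Omega$ and vanishes near the origin. The integral of $|\nabla\chi|$ along a level curve is $2\pi$ times the mass of a measure $\nu_{n+\ell}$ with level constant in $[\tau,e\tau]$. So the coarea formula and Lemma A.3(1) give $\iint_{\mathbb D}|\nabla\chi|^2dA\le Ck$.

Since $\alpha$ is bounded at infinity, its Taylor coefficient $\alpha_{t+1}$ is minus the sum of the residues of $\alpha(\zeta)\zeta^{-t-2}$ at $\mathcal Z$. Stokes' theorem gives, for $t\ge0$,
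$$
\alpha_{t+1}=\frac1\pi\iint_{\mathb{D}}\bar\partial\chi\;\alpha\,\zeta^{-t-2}dA-\frac1{2\pi i}\oint_{\mathbb T}\chi\alpha\,\zeta^{-t-2}d\zeta=:\int\zeta^{-t}\alpha(\zeta)\,d\Xi(\zeta),
$$
where the complex measure $\Xi$ is nonrandom.

For $\zeta$ in the support of $\chi$, project onto $\mathcal S$ to write $\zeta^{-t}=y^\zeta_t+\epsilon^\zeta_t$ for $t<n$, with $y^\zeta\in\mathcal S$. By Lemma A.2(3), $\|\epsilon^\zeta\|\le e\tau\sqrt n\,|\zeta|^\ell$. Put
$$
v=\operatorname{Re}\int[z\epsilon^\zeta u]_n\,\alpha(\zeta)\,d\Xi(\zeta).
$$
Then $u-\alpha u+v$ lies in the span of the regressors.

**Step 3: the error $v$ is small.**

Let $Y_\zeta=\|[z\epsilon^\zeta u]_n\|+|\langle u,[z\epsilon^\zeta u]_n\rangle|$. The matrix of $u\mapsto[z\epsilon^\zeta u]_n$ has trace zero and Frobenius norm at most $\sqrt n\|\epsilon^\zeta\|$. Hence $\|Y_\zeta\|_{L^8}\le Cn\tau|\zeta|^\ell$.

On $\mathbb T$ we have $|\alpha|\le1$. In $\mathbb D$, subharmonicity of $|\alpha u|^2$ gives $|\alpha|\le\mathcal P[|u|^2]^{1/2}/|u|$. The numerator has $L^8$ norm at most $C\sqrt n$.

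For the denominator let $\zeta=re^{i\omega}$. The smaller eigenvalue of the covariance matrix of $(\operatorname{Re}u(\zeta),\operatorname{Im}u(\zeta))$ is
$$
s_-^2=\min_\vartheta\sum_{t<n}r^{2t}\sin^2(t\omega-\vartheta).
$$
Choose an integer $1\le l\le\max(1,s^2/2)$ with $|\sin l\omega|\ge c_0\min(1,s^2|\sin\omega|)$. Pair $t$ with $t+l$, and use $\sin^2x+\sin^2(x+l\omega)\ge\frac12\sin^2l\omega$ together with $\sum_{l\le t<n}r^{2t}\ge r^2s^2/2$. This gives
$$
s_-\ge c_0\,rs\min(1,s^2|\sin\omega|).
$$
Integrating over the larger principal component first gives $\|1/u(\zeta)\|_{L^{4/3}}\le Cs^{-3/4}s_-^{-1/4}$. Also $s^2\ge c_0n/(1+c)$. By Hölder's inequality,
$$
E\big[|\alpha(\zeta)|Y_\zeta\big]\le Cn\tau\,r^{\ell-1}(1+c)\min(1,n|\sin\omega|)^{-1/4}.
$$

On the support of $\chi$ we have $e_n<1/2$. So, by Lemma A.1, each circle $|\zeta|=r$ meets that support in angular measure at most $Ck/n$. The integral of $\min(1,n|\sin\omega|)^{-1/2}$ over such a set is also at most $Ck/n$. Bounding the boundary part of $\Xi$ directly, and the area part by the Cauchy–Schwarz inequality,
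$$
E\int|\alpha|Y_\zeta\,d|\Xi|\le C\tau k+C\tau\sqrt k\,\Big(k\int_0^\infty e^{-(2\ell-6)c/n}(1+c)^2dc\Big)^{1/2}\le C\tau k .
$$
Thus, with probability at least $1-\varepsilon$, both $\|v\|$ and $|\langle u,v\rangle|$ are at most $\delta_k=Ck^{-4}$, and $n/2\le\|u\|^2\le2n$.

**Step 4: conclusion.**

Let $d=u-\alpha u$, and let $p\ge0$ satisfy $p^2=\|u\|^2-\|\hat u\|^2$. Since $d+v$ lies in the span of the regressors, $\langle u,d\rangle\le p(\|d\|+\delta_k)+\delta_k$. Hence
$$
\|u\|^2-\|\alpha u\|^2=2\langle u,d\rangle-\|d\|^2\le p^2+2\delta_k(p+1),
$$
that is, $\|\alpha u\|^2\ge\|\hat u\|^2-2\delta_k(p+1)$.

If $LR>2k\log k$, there is nothing to prove. Otherwise $p^2\le2LR\le4k\log k$ and $\|\hat u\|^2\ge n/(2k^2)$. It follows that $\|\alpha u\|^2\ge\|\hat u\|^2(1-C/(nk))$. By (C.2), $LR\ge\Sigma-1$, and (C.1) completes the proof. ∎

### D. Proof of Theorem 3.4

Part 1 follows from Theorem 3.1 and Lemma A.1 with $\eta$ small. For part 2 we need a lemma, which is used again in Section E.

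**Lemma D.1.** *Let $N=\lfloor(1+\eta)n\rfloor$, $\ell=\lfloor\eta n\rfloor$, $M=N+2\ell$ and $a\in[0,\pi]$. Suppose that*
$$
|b(z)p(z)|\le\sqrt M\,\|b\|\max_{a\le|\omega|\le\pi}|p(e^{i\omega})|
$$
*for all $b\in\mathcal B_N$, all $p$ of degree at most $2\ell$, and all $|z|\le1$. Then there is $\delta=\delta(\eta)\in(0,1)$ such that $\Gamma_N\ge(na/\pi-\eta k)\log(\delta k)$ for large $k$.*

*Proof.* Let $d=\eta k/n$ and $|\omega_0|\le a-d$. With $\mathsf T_{2\ell}$ the Chebyshev polynomial of degree $2\ell$, define
$$
p(e^{i\omega})=e^{i\ell\omega}\,\mathsf T_{2\ell}\Big(\frac{\cos((\omega-\omega_0)/2)}{\cos(d/2)}\Big).
$$
This is a polynomial of degree $2\ell$, bounded by one for $a\le|\omega|\le\pi$. Moreover,
$$
|p(re^{i\omega_0})|\ge r^\ell\,\mathsf T_{2\ell}(\sec(d/2))\ge\tfrac12r^\ell e^{\ell d}.
$$
By (A.1), $e_N(re^{i\omega_0})\le4r^{-N-\ell}e^{-\ell d}$. This is below $1/2$ when $r=e^{-c/n}$ with $c\le\delta k$. So $\mathcal N_N(c)\ge n(a-d)/\pi$ for $1\le c\le\delta k$. ∎

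Take $\phi(z)=\prod_j(1-e^{2\pi ij/M}z)$, where $j$ runs from $-(k-1)/2$ to $(k-1)/2$ in unit steps. This polynomial is real. Its zeros are $k$ consecutive solutions of $z^M=(-1)^{k-1}$, and the other solutions have arguments of modulus at least $\pi k/M$.

The squared norm of a polynomial of degree less than $M$ is the mean of its squared modulus over these $M$ points. Every $b\in\mathcal B_N$ vanishes at the zeros of $\phi$, so
$$
\|bp\|\le\|b\|\max_{\pi k/M\le|\omega|\le\pi}|p(e^{i\omega})| .
$$
Also $|b(z)p(z)|\le\sqrt M\|bp\|$ for $|z|\le1$. Lemma D.1 now gives $\Gamma_N\ge(n/M-\eta)k\log(\delta k)$. Theorem 3.1, with $\eta$ small, proves part 2. The statements about $\hat k_{IC}$ follow from (2.2). ∎

### E. Proof of Theorem 4.1

Write $\rho=\rho_n$ and $v=\log\rho$, so that $h=\tanh(|v|/2)$. For an integer $M>k$ put $\gamma_M=k/M$ and
$$
a_M=2\arctan\sqrt{\frac{(\gamma_M^2-h^2)_+}{1-\gamma_M^2}},\qquad S_M=\{e^{i\omega}:a_M\le|\omega|\le\pi\}.
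$$
Then $s_nk=na_n/\pi$. For small $\eta$ and $|M-n|\le5\eta n$,
$$
|a_M-a_n|\le C_3\sqrt\eta\,k/n, \tag{E.1}
$$
where $C_3$ depends only on $\limsup k/n$.

**Step 1: the equilibrium measure.**

There is a positive measure $\mu$ on $S_M$, of mass $M-k$ and with bounded density, such that
$$
U(z)=\log|\phi(z)|+\int\log|z-\zeta|\,d\mu(\zeta)
$$
equals a constant $U_0$ on $S_M$ and is at most $U_0$ on the closed disc. Since $U$ is subharmonic, it suffices to check the inequality on $\mathbb T$.

If $\gamma_M\le h$, take the density $M-kP$ with respect to normalized arc length, where $P\le1/h$ is the Poisson kernel at $e^{-|v|}$. Then $U$ is constant on $\mathbb T$.

If $\gamma_M>h$, use the coordinate $t=\cot(\omega/2)$. The arc $S_M$ becomes $[-t_0,t_0]$, where $\gamma_M^2(1+t_0^2)=1+h^2t_0^2$. For a measure of mass $M-k$, up to a constant,
$$
U=\int\log|t-t'|\,d\mu(t')+\frac k2\log(1+h^2t^2)-\frac M2\log(1+t^2).
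$$
Take
$$
d\mu=\frac1\pi Q(t)\sqrt{t_0^2-t^2}\,dt,\qquad Q(t)=\frac{M(1-h^2)}{\sqrt{1+t_0^2}\,(1+t^2)(1+h^2t^2)} .
$$
Then
$$
\int\frac{d\mu(t')}{t-t'}=\frac{Mt}{1+t^2}-\frac{kh^2t}{1+h^2t^2}-Q(t)\sqrt{t^2-t_0^2}.
$$
Indeed, the poles on the right cancel, both sides have the same jump across $[-t_0,t_0]$, and both vanish at infinity. The right side is asymptotic to $(M-k)/t$, which gives the mass. The identity shows that $U'=0$ on $(-t_0,t_0)$ and that $U$ decreases in $|t|$ outside this interval.

**Step 2: the lower bound on the index.**

Take $N,\ell,M$ as in Lemma D.1. Let $b=\phi w\in\mathcal B_N$ and $\deg p\le2\ell$. The function $\log|wp|-\int\log|z-\zeta|\,d\mu$ is subharmonic off $S_M$, including at infinity. The maximum principle and Step 1 give, on the closed disc,
$$
|bp|\le\max_{S_M}|bp|\le\sqrt N\,\|b\|\max_{S_M}|p| .
$$
By Lemma D.1,
$$
\Gamma_{\lfloor(1+\eta)n\rfloor}\ge(na_M/\pi-\eta k)\log(\delta k). \tag{E.2}
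$$

**Step 3: a lower bound on $|\Theta|$ along $S_M$.**

Now let $m=\lceil(1-\eta)n\rceil$, $\ell=\lfloor\eta n\rfloor$, $m_1=m-\ell$ and $M=m_1-2\ell$. Put $\Theta=\Theta_{m_1}$. We show that $|\Theta|\ge c_0$ on $S_M$.

Fix $\zeta_0\in S_M$. Choose points $\zeta_0,\dots,\zeta_{M-k-1}$ that cut $\mathbb T$ into arcs of $\mu$-measure one. Put
$$
w_0(z)=\prod_l(1-z\bar\zeta_l),\qquad F(z)=w_0(z)\exp\Big(-\int\log(1-z\bar\zeta)\,d\mu(\zeta)\Big).
$$
The measure $\sum\delta_{\zeta_l}-\mu$ has a periodic distribution function $D$ with $|D|\le1/2$. Integration by parts gives $\arg F=-\pi\mathcal P[D]+\text{const}$. So a unimodular multiple of $1/F$ has positive real part.

The Herglotz measure of this function has an atom at $\zeta_0$ of mass $1/(2F_0)$, where $F_0=\lim_{r\to1}|F(r\zeta_0)|/(1-r)$. Therefore
$$
|F(z)|\le2F_0\frac{|z-\zeta_0|^2}{1-|z|^2}.
$$
We have $|\phi w_0|=|F|e^U$ and $U\le U(\zeta_0)$. Hence $b=\phi w_0/(z-\zeta_0)$ satisfies $b(\zeta_0)\ne0$ and
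$$
|b(z)|\le2|b(\zeta_0)|\frac{|z-\zeta_0|}{1-|z|^2}.
$$

Let $K(z)=\big(\ell^{-1}\sum_{t<\ell}(z/\zeta_0)^t\big)^2$. Then $K(\zeta_0)=1$, $bK\in\mathcal B_{m_1}$, and $|K(z)|\le\min(1,4\ell^{-2}|z-\zeta_0|^{-2})$ in $\mathbb D$. Integrating over $|z|=e^{-1/n}$, which changes norms by a factor of at most $e$, gives
$$
\|bK\|^2\le C|b(\zeta_0)|^2n^2/\ell^3 .
$$
Thus $\beta_{m_1}(\zeta_0)\ge c_0n$, and Lemma A.2(1) gives the claim.

**Step 4: the upper bound on the index.**

Keep the notation of Step 3. Let $\zeta=e^{i\omega}\in S_M$ and $r=e^{-c/n}$ with $c\le\eta k$. Every zero $a$ of $\Theta/\phi$ has $|a|\ge1$, so $|r\zeta-a|^2\ge r|\zeta-a|^2$. Also
$$
|1-\rho r\zeta|^2=4\rho r\,e^{\Psi(v-c/n)},\qquad\Psi(t)=\log\big(\sinh^2(t/2)+\sin^2(\omega/2)\big).
$$
Consequently,
$$
|\Theta(r\zeta)|\ge r^{m_1/2}\exp\Big(-\frac k2\int_{v-c/n}^v\Psi'(t)\,dt\Big)\,|\Theta(\zeta)| .
$$

For $t\le0$ we have $\Psi'(t)\le0$. The condition $\zeta\in S_M$ means that $e^{\Psi(v)/2}\ge\gamma_M\cosh(v/2)$. So for positive $t\in[v-c/n,v]$,
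$$
e^{\Psi(t)/2}\ge\Big(\gamma_M-\frac c{2n}\Big)\cosh(v/2),\qquad k\Psi'(t)\le k\cosh(t/2)\,e^{-\Psi(t)/2}\le\frac M{1-\eta/2}\le m_1 .
$$
Hence $|\Theta(r\zeta)|\ge c_0r^{m_1}$. By Lemma A.2(3), $e_m(r\zeta)\ge1/2$ for $C\le c\le\eta k$.

It follows that $\mathcal N_m(c)\le na_M/\pi$ on this range. Lemma A.1 bounds the contribution of the remaining $c\in[1,k]$ by $Ck$, so
$$
\Gamma_{\lceil(1-\eta)n\rceil}\le(na_M/\pi)\log k+Ck. \tag{E.3}
$$

Combine (E.1), (E.2) and (E.3) with Theorem 3.1. Let $k\to\infty$, and then $\varepsilon,\eta\to0$. This gives $LR=(s_n+o_p(1))k\log k$. Statements 1 and 2 follow from (2.2). ∎
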